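# Eliciting Forecasts from Self-interested Experts: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier characterized the payment rules that elicit truthful forecasts from an expert who cares about the decision her forecast will trigger. His proof invokes the McCarthy–Savage theorem on proper scoring rules, whose usual proof consists of five separate arguments. We prove the full characterization, including strict propriety, from the definitions, using one identity and one inequality. The identity shows that propriety and the subgradient condition are the same statement. The inequality gives convexity, and its equality case gives both directions of the strict version at once. We also replace the four-case argument for Boutilier's local bound on decision maker loss by a single telescoping sum, which needs weaker hypotheses.

## 1 Introduction

A forecast is often requested because a decision depends on it, and the forecaster often has a stake in that decision. An engineer asked whether a machine will fail may hope to see it replaced. A payment that rewards only accuracy need not keep her honest.

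Boutilier [3] modeled this situation using *compensation rules*. His main result [3, Thm. 5] describes all rules under which honesty is optimal, and all under which it is uniquely optimal. In this note we give a simpler proof of that result.

The original proof appeals to the characterization of proper scoring rules due to McCarthy [8] and Savage [11], as formulated by Gneiting and Raftery [6]. That theorem contains all of the difficulty, so its proofs are the right point of comparison. Frongillo and Kash [5, Thm. 2.3] prove a general version that covers Boutilier's model, but their statement omits strictness. Bao and Takatsu [2, Sec. 3.3] give the standard proof in full for finitely many outcomes. Writing $G$ for the expected score of an honest expert, it shows separately that:

- (a) a proper rule is built from a subgradient of $G$;
- (b) a rule built from a subgradient is proper;
- (c) propriety makes $G$ convex;
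- (d) strict propriety makes $G$ strictly convex;
- (e) strict convexity of $G$ makes the rule strictly proper.

Waggoner [12, Lemma 3.11] is closest to our treatment of (d) and (e). Through a cycle of four implications about extended subgradients, he shows that a convex function is strictly convex exactly when no affine function supports it at two points.

Our proof has two steps. First, *every* rule has the required algebraic form, and in that form (a) and (b) are one inequality written in two notations. Second, the maximum of an average is at most the average of the maxima, with equality exactly when there is a common maximizer. This settles (c), (d) and (e) together, without subgradients.

The ingredients are classical. Taking the score vector as the subgradient is standard [2, 6]. The inequality and its equality case are the argument of Savage [10] and Good [7] that free information never hurts. Our contribution is to arrange the proof so that nothing else is needed. The standard proof is already short, so the saving is necessarily modest.

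The saving is larger for the longest argument in [3], which bounds the decision maker's loss when the expert's utility is known only approximately [3, Thm. 22]. We prove that bound without case analysis and without its assumption that decision boundaries are well separated. The method, adding local incentive constraints along a line segment, comes from mechanism design [1, 4]; see also [5, Cor. 2.7]. The resulting inequality is a surrogate regret bound in the sense of [9].

Sec. 2 recalls the definitions, Sec. 3 proves the characterization, and Sec. 4 proves the loss bound. None of the proofs relies on a result from the works cited.

## 2 Background: Scoring Rules

Let $X=\{x_1,\dots,x_m\}$ be a set of outcomes and $\Delta$ the set of probability vectors on $X$. A *scoring rule* $S:\Delta\times X\to\mathbb R$ pays an expert $S(r,x_i)$ when she reports $r$ and $x_i$ occurs. If her belief is $p$, her expected score is
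$$S(r,p)=\sum_i p_i\,S(r,x_i),$$
which is linear in $p$. A report is *optimal for $p$* if it maximizes $S(\cdot,p)$. The rule is *proper* if
$$S(p,p)\ge S(r,p)\qquad\text{for all }p,r\in\Delta. \tag{1}$$
It is *strictly proper* if (1) is strict whenever $r\ne p$. Thus a proper rule is strictly proper exactly when no report $r$ is optimal for a belief other than $r$.

A map $G^*:\Delta\to\mathbb R^m$ is a *subgradient* of a function $G:\Delta\to\mathbb R$ if
$$G(p)\ge G(r)+G^*(r)\cdot(p-r)\qquad\text{for all }p,r\in\Delta. \tag{2}$$
This definition does not presuppose that $G$ is convex.

## 3 Scoring Rules for Self-interested Experts

### 3.1 Model Formulation

We use the model of [3]. A decision maker (DM) has decisions $D=\{d_1,\dots,d_n\}$ and a policy $\pi:\Delta\to D$, so that report $r$ leads to decision $\pi(r)$. The expert derives utility $b_{i,d}\in\mathbb R$ from decision $d$ under outcome $x_i$. We write $b_d=(b_{1,d},\dots,b_{m,d})$. In this section $\pi$ is arbitrary.

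### 3.2 Compensation Rules

DM pays the expert according to a *compensation rule* $C:\Delta\times X\to\mathbb R$. Her incentives are determined by the *net score*
$$S(r,x_i)=C(r,x_i)+b_{i,\pi(r)}.$$

**Definition 1.** $C$ is *(strictly) proper* if its net score $S$ is (strictly) proper.

**Theorem 2** (Boutilier [3, Thm. 5]). *A compensation rule $C$ is proper if and only if*
$$C(r,x_i)=G(r)-G^*(r)\cdot r+G^*_i(r)-b_{i,\pi(r)}\qquad\text{for all }r,i, \tag{3}$$
*where $G$ is some convex function and $G^*$ is a subgradient of $G$. In any such representation, $C$ is strictly proper if and only if $G$ is strictly convex.*

**Proof.** *The identity.* Every $C$ satisfies (3) for some pair of functions $G,G^*$: take $G(r)=S(r,r)$ and $G^*_i(r)=S(r,x_i)$, so that the first two terms cancel.

Now fix any pair satisfying (3). Adding $b_{i,\pi(r)}$ and averaging with weights $p_i$ gives
$$S(r,p)=G(r)+G^*(r)\cdot(p-r), \tag{4}$$
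and in particular $S(p,p)=G(p)$. So (1) and (2) are the same inequality, and $C$ is proper if and only if $G^*$ is a subgradient of $G$.

*The inequality.* It remains to show that if $C$ is proper then $G$ is convex, and strictly so exactly when $C$ is strictly proper. Propriety says that $G(p)=\max_r S(r,p)$. Hence, for $p\neq q$ and $0<t<1$,
$$G\big(tp+(1-t)q\big)=\max_r\big[tS(r,p)+(1-t)S(r,q)\big]\le tG(p)+(1-t)G(q). \tag{5}$$
The maximum is attained, so equality holds if and only if a single report is optimal for both $p$ and $q$. Thus $G$ is convex, and it is strictly convex if and only if no report is optimal for two distinct beliefs. Each report $r$ is already optimal for the belief $r$, so this condition says that $r$ is optimal for no other belief. That is strict propriety. ∎

Setting $b=0$ gives the McCarthy–Savage theorem, which is therefore a consequence of the proof.

**Remark 3** (infinite penalties). The proof also covers rules such as the logarithmic score. Allow $C(r,x_i)$ and $G^*_i(r)$ to equal $-\infty$ when $r_i=0$, with the convention $0\cdot(-\infty)=0$. Then $S(r,r)$ and $G^*(r)\cdot r$ are finite, so no infinite quantity is subtracted. Both (4) and (5), including the equality case, hold as written.

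**Remark 4** (participation). Boutilier's *weak participation* constraint asks that an honest expert's expected compensation be nonnegative. His *strong participation* constraint asks that her expected net score be at least her expected utility for every decision. Since $S(p,p)=G(p)$, these read $G(p)\ge b_{\pi(p)}\cdot p$ and $G(p)\ge\max_d b_d\cdot p$. This gives Thms. 7 and 9 of [3].

## 4 Utility Uncertainty

When DM does not know $b$ exactly, the expert may gain by misreporting. We recall the setting in which [3] bounds the resulting damage.

Decision $d_j$ gives DM expected utility $U_j(p)=u_j\cdot p$. Let $U=\max_j U_j$, and assume that $\pi(p)$ attains this maximum. As in [3], ties are broken so that the regions $D_j=\pi^{-1}(d_j)$ are convex. The *boundary* between two regions is $D_{jk}=\overline{D_j}\cap\overline{D_k}$. By continuity $U_j=U$ on $\overline{D_j}$, so $U_j=U_k$ on $D_{jk}$. If the expert believes $p$ and reports $r$, DM's *loss* is $U(p)-U_{\pi(r)}(p)$.

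For each $b_{i,d}$, DM knows an interval of length at most $\delta>0$ that contains it. A *consistent* rule has the form (3), with $G$ convex and $G^*$ a real-valued subgradient, but with each $b_{i,d}$ replaced by an estimate $\tilde b_{i,d}$ from its interval. The rule is *uniform* if every estimate puts the same weight $\theta\in[0,1]$ on the lower endpoint and $1-\theta$ on the upper endpoint.

Under a consistent rule the expected net score is
$$S(r,p)=T(r,p)+(b_{\pi(r)}-\tilde b_{\pi(r)})\cdot p,\qquad\text{where }\ T(r,p)=G(r)+G^*(r)\cdot(p-r).$$
The error term lies in $[-\delta,\delta]$, and in $[-(1-\theta)\delta,\theta\delta]$ if the rule is uniform. Let $w$ be the length of this interval: $2\delta$ in general, and $\delta$ for a uniform rule. Then
$$S(r,p)\ge S(p,p)\quad\Longrightarrow\quad G(p)-T(r,p)\le w. \tag{6}$$

It therefore suffices to compare DM's loss with $G(p)-T(r,p)$. The next result shows that the comparison need only be checked near decision boundaries.

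**Theorem 5.** *Let $\lambda>0$. Suppose that for all $j\neq k$ and all $z\in D_{jk}$,*
$$G(q)-T(z,q)\ge\lambda\big(U_j(q)-U_k(q)\big) \tag{7}$$
*for every $q\in\Delta$ in some neighborhood of $z$. Then for all $p,r\in\Delta$,*
$$G(p)-T(r,p)\ge\lambda\big(U(p)-U_{\pi(r)}(p)\big). \tag{8}$$
*Hence any report that the expert weakly prefers to the truth causes a loss of at most $w/\lambda$.*

**Proof.** The left side of (7) minus the right side is convex in $q$ and has a local minimum of $0$ at $z$. So (7) holds for all $q\in\Delta$. By (2), it also holds when $j=k$.

Assume $r\ne p$, since otherwise both sides of (8) vanish. The sets $\overline{D_j}$ cover the segment from $r$ to $p$ by finitely many closed intervals. Cutting at their endpoints gives distinct consecutive points $r=z_0,z_1,\dots,z_N=p$, with each piece $[z_{\ell-1},z_\ell]$ inside some $\overline{D_{j_\ell}}$. Let $d_{j_0}=\pi(r)$. Then $z_{\ell-1}\in D_{j_\ell j_{\ell-1}}$ for $\ell=1,\dots,N$.

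Consider the affine function
$$f_\ell=T(z_\ell,\cdot)-T(z_{\ell-1},\cdot)-\lambda\,(U_{j_\ell}-U_{j_{\ell-1}}).$$
The two decisions tie at $z_{\ell-1}$, so $f_\ell(z_{\ell-1})\le0$ by (2). Also $f_\ell(z_\ell)\ge0$ by (7). Thus $f_\ell$ is nondecreasing along the segment toward $p$, and $f_\ell(p)\ge0$. The inequality $\sum_\ell f_\ell(p)\ge 0$ telescopes to (8). The last claim follows from (6). ∎

Following [3], call $G$ *locally robust at $z$ with factor $\mu$* if $G(q)-T(z,q)\ge\mu\|q-z\|_2$ for all $q\in\Delta$ near $z$.

**Corollary 6** (cf. [3, Thm. 22]). *Fix $\sigma>0$ and put*
$$\mu_{jk}=\frac{w\sqrt m}{\sigma}\,\max_i\,(u_j-u_k)_i.$$
*Suppose that for all $j\ne k$, $G$ is locally robust with factor $\mu_{jk}$ at each point of $D_{jk}$. Then a report that maximizes the expert's net score causes a loss of at most $\sigma$.*

**Proof.** Let $z\in D_{jk}=D_{kj}$. For $q$ near $z$, the Cauchy–Schwarz inequality and $\|u_j-u_k\|_2\le\sqrt m\,\|u_j-u_k\|_\infty$ give
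$$\frac w\sigma\big(U_j(q)-U_k(q)\big)=\frac w\sigma\,(u_j-u_k)\cdot(q-z)\le\max(\mu_{jk},\mu_{kj})\,\|q-z\|_2\le G(q)-T(z,q).$$
Apply Theorem 5 with $\lambda=w/\sigma$. ∎

These are Boutilier's factors, for both consistent and uniform rules. (His statement writes $n$ for the dimension of the probability vectors.) He also requires robustness on neighborhoods of a prescribed radius, and requires that these neighborhoods meet no other boundary. Neither requirement is needed.

**Remark 7.** Condition (7) applies more widely than local robustness. Robustness with a positive factor cannot hold at every point of a segment, because a convex function of one variable has only countably many corners. Decision boundaries typically contain segments once $m\ge3$.

In contrast, (7) can always be met. Take $G=n\lambda U$, and let $G^*(z)$ be $n\lambda$ times the average of $u_k$ over the decisions $d_k$ optimal at $z$. Then $G(q)-T(z,q)$ is $n\lambda$ times an average of at most $n$ nonnegative terms $U(q)-U_k(q)$. It is therefore at least $\lambda$ times each term, which gives (2) and (7).

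## 5 Concluding Remarks

The characterization of proper compensation rules follows from the identity (4) and the inequality (5) with its equality case. The loss bound follows from a telescoping sum along the segment from the report to the belief. Boutilier asks how to design $G$ so as to balance loss against compensation. For a fixed $\lambda$, condition (7) is linear in $(G,G^*)$, so it may be a convenient constraint for that problem.
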